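# The efficient threshold for support union recovery in multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ responses are regressed on a common standard Gaussian design with $p$ covariates, and that the coefficient matrix $B^*$ has $s$ nonzero rows. Obozinski, Wainwright and Jordan showed that the multivariate group Lasso finds these rows at sample size $2\psi(B^*)\log(p-s)$, where $\psi$ is their sparsity-overlap function. We identify the function that replaces $\psi$ when the estimator may be chosen freely. For every coefficient matrix and noise covariance, a tuning-free polynomial-time procedure succeeds at $n=2\phi(B^*)\log(p/s)$, subject to a minimum signal condition. Here $\phi$ is an explicit function of the leverage scores of the submatrices of $B^*$. Below this threshold, with the same constant, we prove that all low-degree estimators fail. The lower bound covers every polynomial sparsity and every noise level, and allows degrees up to a power of $p$. In the noiseless model we also find the exact threshold for the best convex penalty. It is governed by the density $\alpha(B^*)$ of the row matroid, which equals both the supremum of $\phi$ over rescalings of the rows and the infimum of $\psi$ over linear changes of the responses. In particular, the $K$-fold gain from joint estimation requires only linear independence among the rows, and not orthogonality of the regressions.

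## 1. Introduction

Sharp thresholds give a precise way to compare variable selection methods. In a linear regression with $p$ standard Gaussian covariates, of which $s$ are relevant, the Lasso passes from failure to success at $n=2s\log(p-s)$ observations [Wainwright (2009)]. Often several responses are measured on the same units, which leads to the model
$$Y=XB^*+W,\qquad X\in\mathbb R^{n\times p},\quad B^*\in\mathbb R^{p\times K}. \tag{1}$$
The target is then the *support union* $S$, the set of nonzero rows of $B^*$. This paper asks how far an efficient method can lower the sample size by treating the $K$ regressions together, and which property of $B^*$ decides the answer.

### 1.1. Joint selection with a shared design

Obozinski, Wainwright and Jordan (2011), hereafter OWJ, answered this question for one estimator. Let $\zeta(B^*)$ be the $s\times K$ matrix of nonzero rows, normalized to unit length. For standard Gaussian designs, $\ell_1/\ell_2$ regularization has threshold $2\psi(B^*)\log(p-s)$, where
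$$\psi(B^*)=\|\zeta(B^*)\|_{\rm op}^2\in[s/K,\,s].$$
This gives a gain of $K$ for orthonormal regressions and almost no gain for nearly collinear ones. OWJ presented their analysis as an instance of the relation between statistical and computational efficiency. It leaves open whether $\psi$ describes the problem or only the estimator.

Several lines of work bear on this question. Davies and Eldar (2012) observed that mixed norms do not exploit the rank of $B^*$, and studied greedy methods that do. For rows in general position, Blanchard and Davies (2012) and Kim, Lee and Ye (2012) give sufficient conditions of order $s(1+K^{-1}\log p)$. The latter obtain the leading term $2(s/K)\log(p-s)$ in a large-system limit. These results come without a converse for other methods. Jin and Rao (2013) determine the threshold for fixed $s$ when computation is unlimited. Negahban and Wainwright (2011) and Jalali, Ravikumar and Sanghavi (2013) compare particular penalties when each task has its own design.

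For $K=1$, iterative methods are known to benefit from unequal coefficient sizes [Joseph and Barron (2014); Takeuchi (2024)], and convex penalties can be suboptimal [Celentano and Montanari (2022)]. Bandeira et al. (2022) prove a low-degree bound for the associated testing problem, which approaches $2s\log(p/s)$ only as $\log s/\log p\to0$. Low-degree bounds for estimation were introduced by Schramm and Wein (2022), and sharp versions are known for planted matrix and graph models [Sohn and Wein (2025); Fu et al. (2026)].

### 1.2. Our results

We show that efficient support union recovery is governed by the parameter
$$\theta(n,p;B^*)=\frac{n}{2\phi(B^*)\log(p/s)},$$
where $\phi$ is defined in (3) below. Theorem 1 gives a polynomial-time procedure that succeeds for $\theta>1$. Theorem 2 shows that low-degree estimators fail for $\theta<1$. Both hold matrix by matrix, and together they describe which covariates can still be found below the threshold.

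Theorem 3 treats all convex penalties in the noiseless model. The best one has threshold $2\alpha(B^*)\log(p/s)$, where
$$\alpha(B^*)=\max_{\emptyset\ne T\subseteq S}\frac{|T|}{\operatorname{rank}(B^*_T)}.$$
In that model $\phi\le\alpha\le\psi$, and either ratio can diverge. We have not found earlier results that determine either threshold for a general $B^*$.

Section 2 states the results and works through examples. Sections 3–5 prove the three theorems, and Section 6 discusses their scope. Auxiliary arguments are in the appendices.

### 1.3. Notation

We write $x_j$ for column $j$ of $X$ and $\beta_i\in\mathbb R^K$ for row $i$ of $B^*$. The projector onto the span of $\{x_j:j\in A\}$ is $\Pi_A$. We use $|\cdot|$ for Euclidean norm and cardinality, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_t$ for the $L^t$ norm of a random variable, and a superscript $+$ for the pseudoinverse. Throughout, $L=\log(p/s)$ and $\nu\in(0,1)$ is fixed. Constants may depend on $\nu$. The standard facts (G1)–(G5) are stated in Appendix D.

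## 2. Main results and some consequences

### 2.1. Notation and assumptions

The entries of $X$ are i.i.d. $N(0,1)$. Independently, the rows of $W$ are i.i.d. $N(0,\Omega)$, where $\Omega\succeq0$ may be singular or zero. We consider sequences of problems such that:

- **(A1)** $s\to\infty$ and $p/s\to\infty$;
- **(A2)** $K=o(L)$ and $s+K=o(n)$.

For $i\in T\subseteq S$, define
$$C_T=\sum_{j\in T}\beta_j\beta_j^\top+\Omega,\qquad h_i(T)=\beta_i^\top C_T^+\beta_i=\sup_{v:\,v^\top C_Tv\le1}\langle\beta_i,v\rangle^2. \tag{2}$$
The *leverage* $h_i(T)$ is the squared multiple correlation between covariate $i$ and the responses, after the covariates in $S\setminus T$ have been regressed out. The *effective sparsity* is
$$\phi(B^*)=\max_{\emptyset\neq T\subseteq S}\ \min_{i\in T}\ \frac1{h_i(T)}. \tag{3}$$
Its dependence on $\Omega$ is left implicit.

Leverages decrease as $T$ grows. Hence there is a largest set $T\subseteq S$ such that $nh_i(T)\le\lambda$ for all $i\in T$. We call it $\operatorname{core}(\lambda)$. It can be found by repeatedly deleting rows that violate the inequality, and it is empty exactly when $n>\lambda\phi(B^*)$.

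### 2.2. Achievability

Let $P(A)$ be the projector onto the column space of the residual matrix $(I-\Pi_A)Y$. Define scores and thresholds by
$$z_j(A)=|P(A)x_j|,\qquad t_k=\sqrt{2\log(p/k)}+\sqrt K+3.$$

*Forward pass with excluded set $E$:*

1. Start from $A=\emptyset$.
2. Find the smallest $k\in\{1,\dots,p\}$ such that at least $k$ indices $j\notin A\cup E$ have $z_j(A)\ge t_k$. Add all these indices to $A$, and repeat.
3. When no such $k$ exists, return $A^{-E}=A$.

The two estimates are
$$\widehat A=A^{-\emptyset},\qquad \widehat S=\{j:\ z_j(A^{-\{j\}})\ge t_1\}.$$
They require $O(p^2)$ least-squares fits and no knowledge of $s$ or $\Omega$. The score is the rank-aware score of Davies and Eldar (2012). False-discovery thresholds were used for stagewise selection by Donoho et al. (2012), and the final step resembles the distilled test of Liu et al. (2022).

**Theorem 1.** *Under (A1)–(A2), the following hold with probability tending to one.*

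*(a) The set $\widehat A$ contains fewer than $s/L$ indices outside $S$. It contains all but $O(s/L)$ elements of $S\setminus\operatorname{core}(2(1+\nu)L)$.*

*(b) If $\theta(n,p;B^*)>1+\nu$ and*
$$n\min_{i\in S}h_i(\{i\})\ge(1+\nu)\big(\sqrt{2\log p}+\sqrt{2\log s}\big)^2, \tag{4}$$
*then $\widehat S=S$.*

For $\Omega=\sigma^2I$ we have $h_i(\{i\})=|\beta_i|^2/(|\beta_i|^2+\sigma^2)$. Thus (4) is a minimum signal condition, with the constant of the exact selection boundary in the Gaussian sequence model [Gao and Stoev (2020)]. For $\Omega=0$ it follows, with a smaller $\nu$, from $\theta>1+\nu$, $\phi\geq1$ and (A2).

### 2.3. Converses

For the converses, fix the list of nonzero rows and place them at uniformly random distinct positions. This does not affect $\phi$, $\alpha$ or the sizes of the cores.

A *degree-$D$ estimator* is a family $f_1,\dots,f_p$ in which each $f_j(X,Y)$ is a polynomial of degree at most $D$ in the entries of $X$. Its coefficients may be arbitrary measurable functions of $Y$, of $\Omega$ and of the list of rows.

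**Theorem 2.** *There is $c=c(\nu)>0$ with the following property. Assume (A1)–(A2), $n\le p$ and $\max(D,\log p)\le\min(n,p/s)^c$. Then every degree-$D$ estimator satisfies*
$$\sum_{j=1}^p\mathbb E\big(f_j-\mathbf 1\{j\in S\}\big)^2\ge(1-o(1))\,\big|\operatorname{core}(2(1-\nu)L)\big|.$$
*The core is nonempty whenever $\theta(n,p;B^*)\le1-\nu$.*

On the core, these estimators do asymptotically no better than reporting zero. If $s=p^a$ with $0<a<1$, the degree may be a power of $p$.

Next take $\Omega=0$ and consider
$$\min_B\ \mathcal R(B)\quad\text{subject to}\quad XB=Y. \tag{5}$$
The penalty $\mathcal R$ is any convex function with values in $(-\infty,\infty]$. It may depend on $Y$ and on the list of rows, but not otherwise on $X$ or on the positions of the rows.

**Theorem 3.** *Assume (A1)–(A2) and $\Omega=0$.*

*(a) If $n\le2(1-\nu)\alpha(B^*)L$, then for every such penalty, the probability that $B^*$ is the unique solution of (5) tends to zero.*

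*(b) If $n\ge2(1+\nu)\alpha(B^*)L$, this probability tends to one for $\mathcal R(B)=\|BG\|_{\ell_1/\ell_2}$, with a suitable invertible $G$ depending on the list of rows.*

The penalty in (b) needs oracle knowledge. By Theorem 1 and the next lemma, $\widehat S$ does at least as well without it.

### 2.4. Some consequences of Theorems 1–3

The three complexity functions are related as follows. The proof, in Appendix A, uses the scaling argument of Barthe (1998) and Forster (2002).

**Lemma 1.** *(a) If $\Omega=0$, then*
$$\sup_{u>0}\phi(\operatorname{diag}(u)B^*)=\alpha(B^*)=\inf_{G\ \rm invertible}\psi(B^*G).$$
*(b) If $\Omega=\sigma^2I$, $b_{\min}=\min_{i\in S}|\beta_i|$ and $0<\varepsilon<1$, then*
$$\phi(B^*)\le\max\Big\{\frac{\psi(B^*)}{1-\varepsilon},\ \frac{K^2\sigma^2}{\varepsilon^2b_{\min}^2}\Big\}.$$

**Corollary 1.** *Assume (A1), with $K$ fixed, $\Omega=\sigma^2I$ and $nb_{\min}^2/(\sigma^2\log p)\to\infty$. If $n\ge2(1+\nu)\psi(B^*)L$, then $\mathbb P[\widehat S=S]\to1$.*

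*Proof.* Since $\psi\ge s/K$, we have $s+\log p=o(n)$. This gives (A2) and (4). Apply Lemma 1(b) with $\varepsilon$ small, and then Theorem 1 with $\nu/2$. ∎

So for fixed $K$ the procedure matches the guarantee of the multivariate group Lasso. The examples show when it does better.

**Example 1** (General position). Let $\Omega=0$ and $s\ge K$, and suppose any $K$ nonzero rows are linearly independent. Then $\alpha=s/K$. The $K$-fold gain is available whatever the angles and lengths of the rows. No convex penalty gains more. By Lemma 1(a) and Theorem 2, neither does any low-degree estimator for the least favorable lengths.

**Example 2** (Nearly identical regressions). Let the rows take $K$ unit values, each $s/K$ times, and let $\Omega=\sigma^2I$. Suppose the $K\times K$ matrix $V$ of these values has least singular value $\delta>0$. Then $C_T\preceq(s/K+\sigma^2/\delta^2)V^\top V$. Taking $T$ to be one class of equal rows for the lower bound, we get
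$$s/K\le\phi(B^*)\le s/K+\sigma^2/\delta^2.$$
If the $K$ values approach one another while $\delta\gg\sigma\sqrt{K/s}$, then $\psi\sim s$ but $\phi\sim s/K$. Section 2.4.3 of OWJ studies the case $K=2$, where $\psi=\frac s2(1+|\cos a|)$ for rows at angle $a$. For fixed $\sigma$ and every fixed $a\in(0,\pi/2]$, we find $\phi\sim s/2$. The dependence on the angle is therefore due to the estimator.

**Example 3** (Orthogonal directions). Let the rows be members of an orthonormal basis, with multiplicities $s_k$, and let $\Omega=\sigma^2I$. Then $\psi=\alpha=\max_ks_k$ and $\phi=\max_ks_k+\sigma^2$. For fixed $K$ and $\sigma$, the group Lasso threshold is optimal here, apart from $\log p$ in place of $\log(p/s)$. The three ensembles in Section 2.4.1 of OWJ are of this type.

**Example 4** (Unequal lengths). Let $K=1$, $\Omega=0$ and $s\ge L$, and let the squared coefficients be $e^{-i/m}$, $1\le i\le s$, with $m=s/\sqrt L$. Then $\phi\le m+1$ and $\alpha=s$. About $3s\sqrt L$ observations suffice for $\widehat S$, whereas every program (5) needs about $2sL$.

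The gain from rank persists for correlated designs under the irrepresentable condition used by OWJ. The following result is proved in Appendix C.

**Proposition 1.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$ with $\Sigma\succeq C_{\min}I$. Suppose each row of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ has $\ell_1$ norm at most $1-\gamma$. Let $\rho_u$ be the largest conditional variance of an irrelevant covariate given the relevant ones. Put*
$$\bar\phi=\max_{\emptyset\ne T\subseteq S}\frac{|T|}{\sum_{i\in T}h_i(T)},$$
*with leverages computed for noise covariance $\Omega/C_{\min}$, so that $\bar\phi=\alpha$ when $\Omega=0$. Assume (A1)–(A2), $\log s=o(\log p)$ and*
$$n\ge(1+\nu)\frac{2\rho_u}{\gamma^2C_{\min}}\,\bar\phi\log p.$$
*Then successively adding the index of largest score, $s$ times, returns $S$ with probability tending to one.*

## 3. Proof of Theorem 1

### 3.1. High-level proof outline

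The procedure reuses the data in up to order $s$ rounds. We control the resulting dependence through a *deletion property*: if $E\subseteq T$ and $A^{-E}\cap T=\emptyset$, then $A^{-T}=A^{-E}$. Indeed, deleting indices that are never selected changes neither the successful level nor the set added in any round.

If a pass misses the set $T\subseteq S$, it therefore coincides with a pass that never reads $X_T$. For that pass the scores on $T$ have an explicit Gaussian law. We show that they are too large for the pass to have stopped, unless $T$ lies essentially within the core.

### 3.2. Exclusion of irrelevant covariates

Put $\eta(k)=\exp\{-9/2-3\sqrt{2\log_+(p/k)}\}$, which is nondecreasing in $k$. By (G1), for a fixed projector $P$ of rank at most $K$ and standard Gaussian $g$,
$$\mathbb P[|Pg|\ge t_k]\le k\eta(k)/p. \tag{6}$$
For $j\notin S$, the column $x_j$ is independent of $P(A^{-\{j\}})$. Hence $\mathbb P[\widehat S\not\subseteq S]\le\eta(1)\to0$.

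**Lemma 2.** *Uniformly over fixed $E\subseteq S$, we have $\mathbb P[|A^{-E}\setminus S|\ge s/L]=o(1/s)$.*

*Proof.* Condition on $(X_S,W)$. Call the examination of one level $k$ in one round a *query*, with region $\{x:|P(A)x|\ge t_k\}$. Flag and reveal an irrelevant column when it first lies in a queried region. The pass can be run from the flagged columns alone.

The regions within a round are nested. By (6), the union of the first $m$ regions therefore has Gaussian measure at most $m\eta(m)/p$. Given the history, the unflagged columns are i.i.d. Gaussian conditioned to avoid the current union. When a query raises its measure from $u$ to $u'$, each is flagged independently with probability $(u'-u)/(1-u)$. The number flagged can thus be coupled to the number of points in $[0,u]$ among $p-s$ independent uniform variables. The binomial tail bound gives, for the number $N_m$ flagged by the first $m$ queries,
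$$\mathbb P[N_m\ge f]\le(em\eta(m)/f)^f.$$

If a round succeeds at query $m$, at least $m$ indices have been selected, so $N_m\ge m-s$. For $m\ge2s$ this has probability at most $(2e^{-7/2})^{m/2}\le4^{-m}$. Outside these events, $|A^{-E}\setminus S|\le N_{2s}$. With $f=\lceil s/L\rceil\ge\sqrt{s/L}$ and $L$ large,
$$\mathbb P[N_{2s}\ge f]\le(2eL\eta(2s))^f\le e^{-f\sqrt L}\le e^{-\sqrt s}.\qquad∎$$

### 3.3. Inclusion of relevant covariates

Fix a nonempty $T\subseteq S$. Write $C_T^+=OO^\top$, where $O$ has full column rank $d\le K$. Set $\xi_T=(X_TB_T^*+W)O$ and $q_i=O^\top\beta_i$. Then $\xi_T$ is an $n\times d$ standard Gaussian matrix, which determines $X_TB_T^*+W$ and has the same column space. Gaussian regression gives
$$x_i=\xi_Tq_i+e_i,\qquad |q_i|^2=h_i(T),\qquad i\in T. \tag{7}$$
The family $(e_i)_{i\in T}$ is centered Gaussian with covariance at most the identity. It is independent of $(\xi_T,X_{T^c})$, and hence of $P(A^{-T})$.

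Let $\lambda=2(1+\nu)L$ and $\varepsilon=\nu/4$, so that $(1-\varepsilon)(1+\nu)\ge1+\nu/2$. Define the deterministic quantities
$$J=\{i\in T:nh_i(T)>(1-\varepsilon)\lambda\},\qquad m=|J|,\qquad h=\sum_{i\in J}h_i(T).$$
If $h\le\varepsilon$, then $C_{T\setminus J'}\succeq(1-\varepsilon)C_T$ for every $J'\subseteq J$. Consequently,
$$h\le\varepsilon\quad\Longrightarrow\quad h_i(T\setminus J')\le\frac{h_i(T)}{1-\varepsilon}\ \ (i\in T\setminus J'),\quad\text{and}\quad T\setminus J\subseteq\operatorname{core}(\lambda). \tag{8}$$

The following three events have probability tending to one.

1. *Few false selections.* We have $|A^{-E}\setminus S|<s/L$ for all $E\subseteq S$ with $|E|\le1$. This is Lemma 2.
2. *Stable residuals.* For all $T$, and all $A=(S\setminus T)\cup F$ with $F\subseteq S^c$ and $|F|<s/L$, the least singular value of $(I-\Pi_A)\xi_T$ is at least $\sqrt{n-2s}-\sqrt K-3\sqrt s=(1-o(1))\sqrt n$. There are at most $2^se^{2s}$ pairs $(T,F)$, and $\xi_T$ is independent of $X_A$, so this follows from (G2).
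3. *Small fluctuations.* For all $T$,
$$\Big(\sum_{i\in J}|P(A^{-T})e_i|^2\Big)^{1/2}\le\sqrt{Km}+u_T,\qquad u_T^2=2\log\Big[\binom s{|T|}|T|^2L\Big].$$
By independence and (G1), the failure probability is at most $\sum_k1/(k^2L)$.

Work on these events. Let $E$ be either empty or a single index of $S\setminus\widehat S$. Put $A=A^{-E}$ and $T=S\setminus A$, and suppose $T$ and its subset $J$ are nonempty. By the deletion property, $A=A^{-T}$.

Since the pass stopped, the $k$th largest score in $J\setminus E$ is below $t_k$. The score of an index in $E$ is below $t_1$. Hence
$$\sum_{i\in J}z_i(A)^2\le t_1^2+\sum_{k<m}t_k^2.$$
On the other hand, $P(A)$ projects onto the column space of $(I-\Pi_A)\xi_T$, so $P(A)\xi_Tq_i=(I-\Pi_A)\xi_Tq_i$. Using (7), events 1–3 and the triangle inequality, we obtain
$$(1-o(1))\sqrt{nh}\le\sqrt{2\log\frac{p^m}{(m-1)!}}+u_T+(2\sqrt K+3)\sqrt m. \tag{9}$$

As $s^m/(m-1)!\le e^{2s}$, the right side is at most $(1+o(1))\sqrt{2Lm}+O(\sqrt s)$. The definition of $J$ gives $nh\ge2(1+\nu/2)Lm$. Therefore $nh=O(s)$, which implies
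$$h=o(1),\qquad m=O(s/L).$$
By (8), all of $T\setminus J$ lies in the core. This also holds when $J$ is empty. Taking $E=\emptyset$ proves (a).

For (b), suppose $E$ is a single index of $S\setminus\widehat S$. The core is empty, so $T=J\neq\emptyset$. By (8), $h_i(T)\ge(1-\varepsilon)h_i(\{i\})$ for $i\in T$. Condition (4) then gives
$$nh\ge(1+\nu/2)\,m\big(\sqrt{2\log p}+\sqrt{2\log s}\big)^2.$$
But $|T|=m$, so the right side of (9) is at most $\sqrt m\,(\sqrt{2\log p}+\sqrt{2\log s}+o(\sqrt L))$. This is a contradiction, and so $S\subseteq\widehat S$. ∎

## 4. Proof of Theorem 2

The argument is in the spirit of the cavity method. Given $Y$, changing the position of one relevant row amounts to a small translation of the other relevant columns. Expanding the estimator in this translation produces estimation problems of lower degree, which permits an induction. We first reveal side information that makes the relevant likelihood ratios bounded.

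### 4.1. Reduction to a noiseless model with sections

Index the rows by their place in the fixed list, and let $T=\operatorname{core}(2(1-\nu)L)$. Generate the placement by choosing $s$ disjoint random *sections* of $M=\lfloor p/s\rfloor$ columns, and putting row $i$ at a uniform position $\omega_i\in[M]$ of section $i$. Write $x_{i,a}$ for column $a$ of section $i$. We call $x_{i,\omega_i}$ *planted* and the other columns *null*.

Condition on the sections, on $\omega_i$ for $i\notin T$, and on all columns outside the sections of $T$. As in (7), $Y$ is now equivalent to
$$\xi=\sum_{i\in T}x_{i,\omega_i}q_i^\top+W',$$
where the rows of $W'$ have covariance $I_d-\sum_iq_iq_i^\top$. This covariance is a sum of at most $Kn$ matrices $qq^\top$ with $0<|q|^2\le1/n$. We can therefore generate $W'$ from additional sections, which the estimator ignores. For the enlarged index set $T'\supseteq T$,
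$$\xi=\sum_{i\in T'}x_{i,\omega_i}q_i^\top,\qquad\sum_{i\in T'}q_iq_i^\top=I_d,\qquad n|q_i|^2\le2(1-\nu)L.$$
There are at most $p^3$ columns in all.

### 4.2. Side information

Call a family $(g_i)$ *pinned* if it is i.i.d. $N(0,I_n)$ conditioned on $\sum_ig_iq_i^\top=0$. Given $(\xi,\omega)$, the planted columns are $\xi q_i+g_i$ with $(g_i)$ pinned. Let $P$ project onto the column space of $\xi$, and put
$$\tau^2=\nu/4,\qquad\Lambda=\tau P+(I-P).$$
Comparing covariances, we may write $g_i=\sqrt{1-\tau^2}\,Pg_i'+\Lambda g_i''$, where $g'$ and $g''$ are independent pinned families, independent of $(\xi,\omega)$.

Let $T_0=\{i:|Pg_i'|>\nu\sqrt L/8\}$ and $T_1=T'\setminus T_0$. By (G1), $\mathbb P[i\in T_0]\le e^{-5c_1L}$ for a constant $c_1>0$. Put $Z=\sum_{i\in T_0}g_i''q_i^\top$. Since $g''$ is independent of $T_0$, Markov's inequality and (G2) show that, with probability tending to one,
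$$\sum_{i\in T_0}|q_i|^2\le\tfrac12,\qquad\|Z\|_F^2\le ne^{-4c_1L},\qquad\|\xi\|_{\rm op}\le(1+o(1))\sqrt n. \tag{10}$$

Now condition also on $\xi$, on $g'$, and, for $i\in T_0$, on $g_i''$, $\omega_i$ and the whole section. Assume (10). The estimator becomes an ordinary polynomial in the columns of the sections in $T_1$. Their positions $\omega_i$ remain independent and uniform, and their null columns remain independent standard Gaussians.

For $R\subseteq T_1$ write $Q_R=\sum_{i\in T_1\setminus R}q_iq_i^\top$. The planted columns are
$$x_{i,\omega_i}=\mu_i+\Lambda e_i,\qquad\mu_i=\xi q_i+\sqrt{1-\tau^2}\,Pg_i'-\Lambda ZQ_\emptyset^{-1}q_i,$$
where $(e_i)_{i\in T_1}$ is pinned over $T_1$ and independent of $\omega$. By (10), for large $L$,
$$|P\mu_i|^2\le2(1-\nu/2)L,\qquad|(I-P)\mu_i|\le e^{-c_1L}. \tag{11}$$

Let $\ell_{i,a}$ be the density of $N(P\mu_i,\tau^2P)$ relative to $N(0,P)$, evaluated at $Px_{i,a}$. Completing the square gives
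$$\ell_{i,a}\le\tau^{-K}\exp\frac{|P\mu_i|^2}{2(1-\tau^2)}\le\bar\ell:=Me^{-\nu L/5}. \tag{12}$$
This is the step that determines the constant $2$ in the threshold.

### 4.3. Induction on the degree

Let $w=2L/n$ and $D_1=D+1$. Then $|q_i|^2\le w$, and $Q_R\succeq I/4$ for $|R|\le D_1$. Put $e_{i,a}=\Lambda^{-1}(x_{i,a}-\mu_i)$. With $j,j'$ ranging over the columns of the sections in $T_1$, define the random variables
$$\Xi=\max_{j,j'}\big|\langle e_j,e_{j'}\rangle-n\mathbf 1\{j=j'\}\big|,\qquad\Theta=\max_{i,a}|\langle(I-P)\mu_i,x_{i,a}\rangle|,$$
$$\varrho=\max_i\sum_a\Big(\frac{\ell_{i,a}}{\sum_{b\ne a}\ell_{i,b}}\Big)^2,\qquad\Upsilon=D_1\Theta+2D_1^2w\,\Xi,\qquad H=64D_1^2w(n+\Xi),$$
$$\kappa=e^{2+4\Upsilon}\varrho,\qquad\Gamma=\max\{1,\ DH(K\kappa+Dw)\}.$$

Let $\mathcal F_R$ be generated by $\omega_R$ and the columns of the sections in $R$, and let $\mathbb E_R$ be the corresponding conditional expectation. For $a,b\in[M]^J$, write $a\perp b$ if $a_i\ne b_i$ for every $i\in J$.

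**Lemma 3.** *Let $R,J\subseteq T_1$ be disjoint, with $J\ne\emptyset$ and $|R|+|J|+k\le D_1$. For $a\in[M]^J$, let $f_a$ be a polynomial of degree at most $k$ in the columns outside the sections of $R$, with $\mathcal F_R$-measurable coefficients. Then*
$$(\mathbb E_Rf_{\omega_J})^2\le\mathbb E_R\big[\kappa^{|J|}\Gamma^k\big]\ \sum_a\mathbb E_R\big[f_a^2\,\mathbf 1\{a\perp\omega_J\}\big].$$

The indicator ensures that we only need to bound derivatives with respect to null columns. This is why no noise is required.

*Proof.* We use induction on $k$. The argument below also proves the case $k=0$, where the induction hypothesis is not needed. Put $R'=R\cup J$. Let $\mathcal H$ be generated by $\mathcal F_R$ and the columns of the sections in $J$, and let $\pi_a=\mathbb P[\omega_J=a\mid\mathcal H]$. Write
$$V_a=\sum_{i\in R}e_{i,\omega_i}q_i^\top+\sum_{i\in J}e_{i,a_i}q_i^\top.$$

*The posterior.* Integrating out the pinned variables outside $R'$ gives
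$$\pi_a\propto\prod_{i\in J}\ell_{i,a_i}\cdot\exp\Big\{\sum_{i\in J}\langle(I-P)\mu_i,x_{i,a_i}\rangle-\tfrac12\big\|V_aQ_{R'}^{-1/2}\big\|_F^2\Big\}.$$
The squared norm is a sum of at most $D_1^2$ inner products $\langle e_j,e_{j'}\rangle$, with coefficients $q_i^\top Q_{R'}^{-1}q_{i'}$ of size at most $4w$. Hence the exponent is within $\Upsilon$ of a number that does not depend on $a$. The $\mathcal F_{R'}$-measurable weights
$$c_a=\frac{\pi_a\mathbf 1\{a\perp\omega_J\}}{\sum_{b\perp a}\pi_b}$$
therefore satisfy
$$|c|^2=\sum_ac_a^2\le e^{4\Upsilon}\varrho^{|J|}\le e^{-2}\kappa^{|J|}. \tag{13}$$

*The translation.* Given $\mathcal H$, $\omega_J=a$ and the other positions, the planted column of a section $i\notin R'$ has mean $\mu_i-\Lambda V_aQ_{R'}^{-1}q_i$. The joint covariance does not depend on $a$, nor does the law of the other positions. Let $X^a$ be obtained by adding
$$\delta_{a,i}=\Lambda(V_{\omega_J}-V_a)Q_{R'}^{-1}q_i$$
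to each of these planted columns. Whatever the value of $\omega_J$, the conditional law of $X^a$ is that of $X$ given $\mathcal H$ and $\omega_J=a$. Since $\mathbb E[c_a\mid\mathcal H]=\pi_a$, it follows that
$$\mathbb E[f_{\omega_J}\mid\mathcal H]=\mathbb E\Big[\sum_ac_af_a(X^a)\,\Big|\,\mathcal H\Big]. \tag{14}$$
Also $\|V_a\|_F^2\le D_1^2w(n+\Xi)$. Hence $H'=\max_{a,i}|\delta_{a,i}|^2/|q_i|^2$ is $\mathcal F_{R'}$-measurable and at most $H$.

*The expansion.* By Taylor's formula,
$$\mathbb E_{R'}\sum_ac_af_a(X^a)=\sum_{m=0}^k\frac{A_m}{m!},$$
where $A_0=\sum_ac_a\mathbb E_{R'}f_a$ and, for $m\ge1$,
$$A_m=\sum_{\mathbf i\in(T_1\setminus R')^m}\mathbb E_{R'}F^{\mathbf i}_{\omega_{J(\mathbf i)}},\qquad F_b^{\mathbf i}=\sum_ac_a\prod_{l=1}^m\big\langle\delta_{a,i_l},\nabla_{x_{i_l,b_{i_l}}}\big\rangle f_a.$$
Here $J(\mathbf i)$ is the set of entries of $\mathbf i$, and $b\in[M]^{J(\mathbf i)}$. Each $F_b^{\mathbf i}$ has degree at most $k-m$ and $\mathcal F_{R'}$-measurable coefficients. Since $|J(\mathbf i)|\le m$, the induction hypothesis applies to $(R',J(\mathbf i),k-m)$. With $w_{\mathbf i}=\prod_l|q_{i_l}|^2$, it and the Cauchy–Schwarz inequality give
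$$A_m^2\le\mathbb E_{R'}\Big[\Gamma^{k-m}\sum_{\mathbf i}w_{\mathbf i}\kappa^{|J(\mathbf i)|}\Big]\cdot\sum_{\mathbf i,b}\frac{\mathbb E_{R'}\big[(F_b^{\mathbf i})^2\mathbf 1\{b\perp\omega_{J(\mathbf i)}\}\big]}{w_{\mathbf i}}. \tag{15}$$

In the first factor, sum over the entries of $\mathbf i$ one at a time. A new entry contributes at most $K\kappa$ and a repeated entry at most $Dw$. The inner sum is thus at most $(K\kappa+Dw)^m$.

For the second factor, let $\nabla_0$ be the gradient with respect to the null columns outside $R'$. Given all other variables, these columns are independent standard Gaussians. Distinct pairs $(\mathbf i,b)$ specify distinct ordered $m$-tuples of columns, and the indicator makes all of them null. Put $\mathcal N^2=\sum_{a\perp\omega_J}\mathbb E_{R'}f_a^2$. By Cauchy–Schwarz and (G3), the second factor is at most
$$|c|^2(H')^m\sum_{a\perp\omega_J}\mathbb E_{R'}\|\nabla_0^mf_a\|_F^2\le|c|^2(DH')^m\mathcal N^2.$$

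Move $|c|^2(DH')^m$ inside the first expectation in (15), and use (13) and the definition of $\Gamma$. This yields
$$A_m^2\le e^{-2}\mathcal N^2\,\mathbb E_{R'}[\kappa^{|J|}\Gamma^k].$$
The same bound holds for $m=0$, because $A_0^2\le|c|^2\mathcal N^2$. Summing over $m$ and using (14),
$$|\mathbb E_Rf_{\omega_J}|\le\mathbb E_R\Big[\mathcal N\big(\mathbb E_{R'}[\kappa^{|J|}\Gamma^k]\big)^{1/2}\Big].$$
A final application of Cauchy–Schwarz proves the lemma. ∎

The remaining estimate is proved in Appendix B.

**Lemma 4.** *If the constant $c$ in Theorem 2 is small enough, then $\mathbb E[\kappa\Gamma^D]\le Ce^{-\nu L/5}$, uniformly over side information satisfying (10).*

Fix $i\in T\cap T_1$, and let $f_a$ be the estimate attached to column $a$ of section $i$. Lemma 3 with $R=\emptyset$ and $J=\{i\}$ gives
$$\sum_a\mathbb E(f_a-\mathbf 1\{\omega_i=a\})^2=1-2\mathbb Ef_{\omega_i}+\sum_a\mathbb Ef_a^2\ge1-\mathbb E[\kappa\Gamma^D]=1-o(1).$$
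The event that (10) holds and $i\in T_1$ has probability tending to one, uniformly in $i\in T$. Averaging over the side information and summing over $T$ proves Theorem 2. ∎

## 5. Proof of Theorem 3

**Part (a).** Choose $T\subseteq S$ of rank $r$ with $|T|=\alpha r$. For $i\in T$ and $j\notin S$, let $B^{i\to j}$ be $B^*$ with row $i$ moved to position $j$. Set
$$N_i=\{j\notin S:\mathcal R(B^{i\to j})\le\mathcal R(B^*)\},\qquad m=\lceil p/L\rceil.$$
The placement is independent of $Y$. Given $Y$ and the other positions, the position of this row is uniform over $p-s+1$ places. Ordering those places by penalty shows that $\mathbb P[|N_i|<m]\le m/(p-s+1)\to0$.

Given $Y$ and the placement, the columns indexed by $N_i$ are independent standard Gaussians. Since $n\le2sL$, we have $\log(m/n)\ge(1-o(1))L$. By (G4) and Markov's inequality, with probability tending to one there is $T^\circ\subseteq T$ with $|T^\circ|=(1-o(1))|T|$ such that
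$$\max_{j\in N_i}\langle x_j,u\rangle\ge t|u|\quad\text{for all }u\in\mathbb R^n,\ i\in T^\circ,\qquad t^2=(2-o(1))L.$$

Suppose $B^*$ is the unique solution. Then zero is not in the convex hull of the matrices
$$X(B^{i\to j}-B^*)=(x_j-x_i)\beta_i^\top,\qquad i\in T^\circ,\ j\in N_i.$$
Otherwise the same convex combination of the $B^{i\to j}$ would be a different feasible point with no larger penalty. By separation, some $U\in\mathbb R^{n\times K}$ satisfies
$$\langle x_i,U\beta_i\rangle>\max_{j\in N_i}\langle x_j,U\beta_i\rangle\ge t|U\beta_i|,\qquad i\in T^\circ.$$
The vectors $U\beta_i$ span a space of dimension at most $r$. If $P$ projects onto it, then $|Px_i|\ge t$ for $i\in T^\circ$. By (G2),
$$t^2|T^\circ|\le\|PX_T\|_F^2\le r\|X_T\|_{\rm op}^2\le(1+o(1))rn.$$
This contradicts $n\le2(1-\nu)\alpha L$.

**Part (b).** By Lemma 1, choose $G$ with $\psi(B^*G)\le(1+\nu/4)\alpha$. Since $X_S$ is injective, it suffices to find a strict dual certificate: a matrix $U$ with $X_S^\top U=\zeta(B^*G)$ and $|U^\top x_j|<1$ for $j\notin S$.

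As in OWJ, start from $U_0=X_S(X_S^\top X_S)^{-1}\zeta(B^*G)$. By (G2), with probability tending to one, $\|U_0\|_{\rm op}^2\le1/[2(1+\nu/2)L]$. Choose $\varepsilon>0$ with $(1-\varepsilon)^2(1+\nu/2)>1$. Clip the rows of $X_{S^c}^\top U_0$ to length $1-\varepsilon$, and let $\Delta$ be the part removed. Integrating (G1) gives, for some $c_2>0$,
$$\mathbb E[\|\Delta\|_F^2\mid X_S]\le pe^{-(1+c_2)L}=se^{-c_2L}.$$

The space $\{X_{S^c}^\top u:X_S^\top u=0\}$ is uniformly distributed and has dimension at least $s$. Applying (G5) to each column of $\Delta$, we find $U_1$ with $X_S^\top U_1=0$ such that every row of $X_{S^c}^\top U_1-\Delta$ has length at most $C\sqrt{L/s}\,\|\Delta\|_F=o_P(1)$. Then $U=U_0-U_1$ is the certificate. ∎

## 6. Discussion

Three functions of $B^*$ describe support union recovery. The angles between the rows govern the multivariate group Lasso, their linear dependencies govern the best convex penalty, and their leverages govern the efficient threshold.

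Theorem 2 is unconditional for low-degree estimators. It is evidence, and not a proof, of hardness for all polynomial-time algorithms. For instance, lattice reduction can exploit discrete coefficients when the noise is extremely small [Gamarnik and Zadik (2018)]. Theorem 3 concerns exact noiseless recovery by (5), and does not cover convex programs followed by further processing. The thresholds are first-order statements as $\log(p/s)\to\infty$, so convergence may be slow.

Our sharp results require a standard Gaussian design and $K=o(\log(p/s))$. Proposition 1 gives only a sufficient condition for correlated designs, and we do not know the analog of $\phi$ there.

## Appendix A: Proof of Lemma 1

(a) When $\Omega=0$, the leverages on $T$ sum to $\operatorname{rank}(B_T^*)$, so $\phi\le\alpha$. The trace of $\zeta^\top\zeta$ on the span of the rows in $T$ is at least $|T|$, so $\alpha\le\psi$. Both operations in the statement preserve $\alpha$.

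For the reverse inequalities, suppose $y\in\mathbb R_+^T$ satisfies $\sum_{i\in J}y_i\le\operatorname{rank}(B_J^*)$ for all $J\subseteq T$, with equality for $J=T$. By Edmonds (1970), $y$ is a convex combination of indicators of bases. The Cauchy–Binet formula then shows that
$$v\mapsto\log\det\Big(\sum_{i\in T}e^{v_i}\beta_i\beta_i^\top\Big)-\langle y,v\rangle$$
is bounded below, where the determinant is taken on the span of the rows. Its gradient therefore takes arbitrarily small values. That gradient is $(h_i(T)-y_i)_i$, with leverages computed for the rows $e^{v_i/2}\beta_i$. So rescaling can bring the leverages arbitrarily close to $y$.

Taking $T$ to attain $\alpha$ and $y_i=1/\alpha$ proves the first equality. For the second, take $T=S$ and increase the constant vector $1/\alpha$ to a maximal $y$ satisfying the inequalities. Every maximal vector has sum $\operatorname{rank}(B^*)$ [Edmonds (1970)]. Let $G$ equal $(\sum_ie^{v_i}\beta_i\beta_i^\top)^{-1/2}$ on the row space and the identity on its orthogonal complement. The rows $\zeta_i$ of $\zeta(B^*G)$ satisfy $\sum_ih_i(S)\zeta_i\zeta_i^\top\preceq I$. Hence $\psi(B^*G)\le1/\min_ih_i(S)$, which can be made smaller than any number exceeding $\alpha$.

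(b) We may assume $\sigma>0$. Fix $T$ and let $h=\max_ih_i(T)$. For a unit vector $v$, Chebyshev's association inequality gives
$$v^\top C_T^{-1/2}v\le(v^\top C_T^{-1}v)(v^\top C_T^{1/2}v).$$
Take $v=\beta_i/|\beta_i|$, multiply by $|\beta_i|^2$ and sum over $T$. Since $\sigma^2\operatorname{tr}C_T^{-1/2}\le K\sigma$,
$$\operatorname{tr}C_T^{1/2}-K\sigma\le h\,\psi(B^*)\operatorname{tr}C_T^{1/2}.$$
If $\operatorname{tr}C_T^{1/2}\ge K\sigma/\varepsilon$, then $h\ge(1-\varepsilon)/\psi$. Otherwise $C_T\preceq(K\sigma/\varepsilon)^2I$, and $h\ge(\varepsilon b_{\min}/(K\sigma))^2$. ∎

## Appendix B: Proof of Lemma 4

Let $\bar D=\min(n,p/s)^c$, which eventually bounds $D$, $K$, $L$ and $\log p$. Choose $c$ so that $\bar D^{10}$ is negligible compared with each of $\sqrt n$, $e^{c_1L}$ and $e^{\nu L/5}$. Put $r=16\bar D$ and condition on $\omega$. The $L^t$ norm of a maximum of at most $p^6$ variables is at most $e^6$ times their largest $L^{\max(t,\log p)}$ norm.

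Each variable $\langle e_j,e_{j'}\rangle-n\mathbf 1\{j=j'\}$ is a quadratic Gaussian polynomial with mean $O(L)$ and variance $O(n)$. By (G3) and (11), for all $t\ge1$,
$$\|\Xi\|_t\le Ct\bar D\sqrt n,\qquad\|\Theta\|_t\le Ct\bar De^{-c_1L}.$$
It follows that $\|H\|_r\le C\bar D^3$, and that $\|\Upsilon\|_t\le o(1)\,t/r$ uniformly in $t$. Expanding the exponential gives $\mathbb Ee^{4r\Upsilon}\le2$.

To bound $\varrho$, fix a section and let $\Sigma_0=\min_a\sum_{b\ne a}\ell_{i,b}$. By (12), the sum in the definition of $\varrho$ is at most $\bar\ell/\Sigma_0+(\bar\ell/\Sigma_0)^2$. Choose two disjoint groups of $M'=\lfloor(M-1)/2\rfloor$ null columns. Then $\Sigma_0$ is at least the smaller of the two group sums.

A group sum $\Sigma_1$ consists of i.i.d. terms in $[0,\bar\ell]$ with mean one. Chernoff's bound gives
$$\mathbb P[\Sigma_1\le M'/2]\le\exp(-e^{\nu L/5}/20).$$
Each $\log\ell_{i,a}$ is a quadratic Gaussian polynomial with $L^2$ norm $O(L)$. Hence (G3) gives $\mathbb E\ell_{i,a}^{-t}\le e^{CLt}$ for $0\le t\le1/(CL)$. By the arithmetic–geometric mean inequality,
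$$\mathbb E(M'/\Sigma_1)^{4r}\le\big(\mathbb E\ell_{i,a}^{-4r/M'}\big)^{M'}\le e^{4CLr}.$$
The last two displays and Cauchy–Schwarz imply $\mathbb E(M'/\Sigma_1)^{2r}\le2^{2r}+1$.

Consequently $\|\varrho\|_r$ and $\|\kappa\|_{r/2}$ are at most $Ce^{-\nu L/5}$. By Hölder's inequality,
$$\|DH(K\kappa+Dw)\|_{r/4}\le C\bar D^6(e^{-\nu L/5}+1/n)\le1.$$
Since $2D\le r/4$, we get $\mathbb E\Gamma^{2D}\le2$. Thus $\mathbb E[\kappa\Gamma^D]\le\sqrt2\,\|\kappa\|_2\le Ce^{-\nu L/5}$. ∎

## Appendix C: Proof of Proposition 1

We follow the exact recovery argument of Tropp (2004). For $A=S\setminus T$, write $(I-\Pi_A)X_T=(I-\Pi_A)\bar X\Sigma_{TT|A}^{1/2}$. Here $\bar X$ is standard Gaussian and independent of $X_A$, and $\Sigma_{TT|A}\succeq C_{\min}I$. The leverages of $\Sigma_{TT|A}^{1/2}B_T^*$ sum to at least $|T|/\bar\phi$, since $\operatorname{tr}[Q(Q+\Omega)^+]$ is monotone in $Q$ among matrices with the same range.

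Apply (7) to $\bar X$, with the union bounds of events 2 and 3 for $F=\emptyset$ and $J=T$. With probability tending to one, for all $T$,
$$\max_{i\in T}z_i(A)\ge\sqrt{C_{\min}}\Big[(1-o(1))\sqrt{n/\bar\phi}-o(\sqrt{\log p})\Big]. \tag{16}$$

For $j\notin S$, the vector $\tilde x_j=x_j-X_S\Sigma_{SS}^{-1}\Sigma_{Sj}$ is independent of $(X_S,W)$. Since $P(A)X_A=0$,
$$z_j(A)\le(1-\gamma)\max_{i\in T}z_i(A)+|P(A)\tilde x_j|.$$
Along the $s$ steps of the procedure restricted to $S$, (G1) bounds every last term by $(1+o(1))\sqrt{2\rho_u\log p}$. As $\rho_u\ge C_{\min}$, this is less than $\gamma$ times the right side of (16). The restricted and unrestricted procedures therefore coincide. ∎

## Appendix D: Some Gaussian inequalities

**(G1)** A centered Gaussian vector $g$ whose covariance is at most the identity and has rank at most $d$ satisfies $\mathbb P[|g|\ge\sqrt d+u]\le e^{-u^2/2}$.

**(G2)** For an $m\times d$ standard Gaussian matrix with $m\ge d$, each of the bounds $\sigma_{\min}\ge\sqrt m-\sqrt d-u$ and $\sigma_{\max}\le\sqrt m+\sqrt d+u$ fails with probability at most $e^{-u^2/2}$ [Davidson and Szarek (2001)].

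**(G3)** A polynomial $f$ of degree at most $D$ in independent standard Gaussians satisfies $\mathbb E\|\nabla^mf\|_F^2\le D^m\mathbb Ef^2$, by its Hermite expansion. If $D\le2$, hypercontractivity gives $\|f\|_t\le t\|f\|_2$ for $t\ge1$ [Janson (1997)].

**(G4)** If $g_1,\dots,g_m$ are i.i.d. $N(0,I_n)$ and $m/n\to\infty$, then with probability tending to one,
$$\min_{|u|=1}\max_j\langle g_j,u\rangle\ge(1-o(1))\sqrt{2\log(m/n)}.$$
To see this, bound the maximum below by the largest average over $n$ indices. By Gordon's (1985) min–max inequality, the resulting minimum has mean at least the expected average of the top $n$ among $m$ standard normals, minus one. It is a $1$-Lipschitz function of the $g_j$, so it concentrates.

**(G5)** Let $E$ be a uniformly random $k$-dimensional subspace of $\mathbb R^N$. With probability tending to one as $k\to\infty$, every $v\in\mathbb R^N$ is within $\ell_\infty$-distance $C\sqrt{\log(eN/k)/k}\,|v|$ of $E$ [Garnaev and Gluskin (1984)].
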